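# "How hard is my MDP to plan in?"

Claude

*Autonomous unpublished manuscript*

# A bounded exponential distribution-norm puts value approximation in the polynomial hierarchy

## Abstract

Planning over a polynomial horizon $H$ in a Markov Decision Process (MDP) described by a circuit is NP-complete when the transitions are deterministic and PSPACE-complete when they are random. We study this gap through the *environmental norm* of Maillard, Mann and Mannor, which measures the one-step fluctuations of the optimal value function. Let rewards lie in $[0,1]$, and fix the number of actions, an accuracy $\varepsilon\le 1/5$ and a bound on the norm. If the norm is sub-exponential ($\psi_1$) or stronger, the optimal value can be approximated within $\varepsilon H$ at a level of the polynomial hierarchy that depends neither on the horizon nor on the number of states. The problem is then solvable in polynomial time if and only if P = NP. The threshold is sharp: for every $L_p$ norm with $p<\infty$ and every $\psi_\alpha$ norm with $\alpha<1$, the problem is PSPACE-hard. Finding a near-optimal *policy* remains PSPACE-hard under all these norms, but it also falls into the hierarchy when the noise consists of observed coins with bounded influence on the return. For tabular MDPs with a known constant bound on the $\psi_1$ norm and short numerical entries, we approximate the optimal gain to any constant accuracy in almost-linear time, or in polylogarithmic parallel time, whatever the diameter, span or mixing time.

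## 1 Introduction

Is an MDP hard because it is random, or only when its randomness matters? Maillard et al. (2014) proposed to measure how much it matters by the standard deviation of the optimal value at the next state, maximized over state-action pairs. They called this quantity the environmental norm, found it to be small on standard benchmarks, and used it in a regret bound. They closed by asking what could be gained from other $L_p$ or Orlicz versions of it.

We address this question for *computational* hardness, where the price of randomness is well documented. Tabular MDPs are P-complete, while deterministic ones are in NC (Papadimitriou and Tsitsiklis, 1987). For MDPs described by circuits, with a polynomial horizon, randomness moves planning from NP to PSPACE (Papadimitriou, 1985), even if one only wants a rough estimate of the value (Shamir, 1992; Condon et al., 1997). A good hardness measure should tell us when this price has to be paid. We show that the environmental norm does so for the optimal value, and that the choice of Orlicz space is decisive.

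**Previous work** The environmental norm and related variances now appear in sharp regret bounds (Talebi and Maillard, 2018; Zanette and Brunskill, 2019; Zamir et al., 2026). To our knowledge, they have not been used to lower the complexity class of planning. Other structural assumptions are known to help, such as observability in partially observed models (Golowich et al., 2022). Closest in spirit, Goldberg and Chen (2018) approximate optimal stopping problems with a number of nested simulations that does not grow with the horizon. In the language of interactive proofs, our result removes rounds. The general theorem of Babai and Moran (1988) divides their number by a constant, and relative to some oracle, unbounded interaction goes beyond the polynomial hierarchy (Aiello et al., 1990). For tabular discounted MDPs with $m$ nonzero transitions, Jin et al. (2024) compute near-optimal policies in time $\tilde O(m+SA(1-\gamma)^{-2})$. The interior point methods that they survey avoid a polynomial dependence on the horizon, but take time at least quadratic in the number $S$ of states.

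Our main tool is an existing algorithm, reward-weighted regression (Dayan and Hinton, 1997; Peters and Schaal, 2007; Rawlik et al., 2012). Štrupl et al. (2022) prove global convergence for a variant of it. With exponential weights, it is known to be too optimistic about random transitions (Levine, 2018). The telescoping argument that we apply to it follows Arimoto (1972), Even-Dar et al. (2009) and Agarwal et al. (2021).

**Contributions** Our main result, Theorem 2, classifies the $L_p$ and $\psi_\alpha$ distribution-norms. With a fixed number of actions and a fixed per-step accuracy, a bounded norm puts value approximation in the polynomial hierarchy (PH) if it enforces exponential tails. Otherwise the problem remains PSPACE-hard. Theorem 4 shows that the bound cannot be relaxed to a power of the horizon, and that values cannot be replaced by policies. Proposition 1 gives a class where policies are obtained too. Table 1 summarizes these results.

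| Assumption | Value within $\varepsilon H$ | Policy within $\varepsilon H$ |
|---|---|---|
| Bounded $L_p$ norm ($p<\infty$) or $\psi_\alpha$ norm ($\alpha<1$) | PSPACE-hard | PSPACE-hard |
| $L_\infty$ norm at most $H^\eta$, $\eta>0$ | PSPACE-hard | PSPACE-hard |
| Bounded $\psi_\alpha$ norm ($\alpha\ge1$) or $L_\infty$ norm | **in PH** | PSPACE-hard |
| Observed coins of bounded influence | **in PH** | **in PH** |

Table 1: Succinct MDPs with a fixed number of actions and a fixed $\varepsilon\le1/5$. Norms are those of the optimal value function. Hardness for policies is under randomized reductions.

The same ideas give fast algorithms for the value of tabular MDPs with bounded $\psi_1$ norm (Theorem 3). They also give a limit on interactive proofs that may be of separate interest: a language with a proof of $b$ prover bits and soundness error $2^{-\Omega(b)}$ lies in PH, whatever the number of rounds (Corollary 1).

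**Outline** Section 2 defines the norms and proves a horizon-free convergence bound. Section 3 states the main result, with the algorithms in Section 3.1 and the lower bounds in Section 3.2. The remaining proofs are in the supplementary material.

## 2 Orlicz distribution-norms

Let $\nu$ be a distribution on a finite set, let $f$ be a function on this set, and write $\bar f=f-\mathbb E_\nu f$. For $1\le p<\infty$ and $\alpha>0$, define

$$\|f\|_{\nu,L_p}=(\mathbb E_\nu|\bar f|^p)^{1/p},\qquad \|f\|_{\nu,\psi_\alpha}=\inf\big\{c>0:\ \mathbb E_\nu \exp\big((|\bar f|/c)^\alpha\big)\le2\big\}.$$

Let $\|f\|_{\nu,L_\infty}$ be the maximum of $|\bar f|$ on the support of $\nu$. We call all of these norms, although $\psi_\alpha$ gives only a quasi-norm for $\alpha<1$. The distribution-norm of Maillard et al. (2014) is the case $L_2$.

We use the standard comparisons between them. Each $L_p$ norm with $p<\infty$ is at most a constant, depending on $p$ and $\alpha$, times the $\psi_\alpha$ norm. For $\alpha\ge1$,

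$$(\ln 2)\,\|f\|_{\nu,\psi_1}\le\min\big\{\|f\|_{\nu,\psi_\alpha},\ \|f\|_{\nu,L_\infty}\big\}. \tag{1}$$

Finally, if $p_0$ is the smallest nonzero mass of $\nu$, then

$$\|f\|_{\nu,L_\infty}\le \|f\|_{\nu,L_2}/\sqrt{p_0}. \tag{2}$$

A finite-horizon MDP has finite layers of states $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_H$, a set of $A\ge2$ actions, rewards $r(s,a)\in[0,1]$, and transition distributions $P_{s,a}$ on the next layer. We write $P_{s,a}f$ for the mean of $f$ under $P_{s,a}$. The value function of a policy $\pi$ is $V^\pi$, the optimal one is $V^\star$, and both vanish on $\mathcal S_H$.

**Definition 1 (Environmental norms)** *For a norm $\mathsf N$ among those above, let*

$$C^\pi_{\mathsf N}=\max_{s,a}\|V^\pi\|_{P_{s,a},\mathsf N},\qquad C^\star_{\mathsf N}=\max_{s,a}\|V^\star\|_{P_{s,a},\mathsf N}.$$

### 2.1 A horizon-free convergence bound

Dynamic programming alternates $H$ times between a maximum and an average. We replace it by a few rounds, each of which is a sum over trajectories. For $\lambda>0$ and $s\in\mathcal S_t$, let

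$$Z^\pi(s)=\mathbb E^\pi\Big[e^{\lambda\sum_{u=t}^{H-1}r(s_u,a_u)}\ \Big|\ s_t=s\Big],\qquad Z^\pi(s,a)=e^{\lambda r(s,a)}P_{s,a}Z^\pi,\qquad J(\pi)=\frac1\lambda\ln Z^\pi(s_0).$$

Reward-weighted regression starts from the uniform policy $\pi_0$. It weights the trajectories of $\pi_j$ by their exponentiated return, and takes for $\pi_{j+1}$ the resulting conditional law of the action. Writing $Z_j=Z^{\pi_j}$, this is $\pi_{j+1}(a|s)=\pi_j(a|s)Z_j(s,a)/Z_j(s)$. We allow a multiplicative error, and only require that $\pi_{j+1}$ be a policy with

$$\left|\ln\frac{\pi_{j+1}(a|s)}{\pi_j(a|s)}-\ln\frac{Z_j(s,a)}{Z_j(s)}\right|\le\delta\qquad\text{for all } s,a. \tag{3}$$

**Theorem 1** *Let $\pi_0$ be uniform and let $\pi_1,\dots,\pi_k$ satisfy (3).*

*(i) In every finite-horizon MDP,*
$$\max_{j<k}J(\pi_j)\ge V^\star(s_0)-\frac H\lambda\Big(\frac{\ln A}{k}+\delta\Big).$$

*(ii) If $C^\star_{\psi_1}\le C\le1/\lambda$, then $J(\pi)\le V^\star(s_0)+\lambda C^2H$ for every policy $\pi$.*

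*(iii) If $j<k$ and $C^{\pi_{j+1}}_{\psi_1}\le C\le1/\lambda$, then $V^{\pi_{j+1}}(s_0)\ge J(\pi_j)-H(\lambda C^2+\delta/\lambda)$.*

Every error term is linear in $H$. The number of rounds needed for a given per-step accuracy is therefore independent of the horizon.

**Proof** By Jensen's inequality, $\ln Z_j(s,a)\ge\lambda r(s,a)+P_{s,a}\ln Z_j$. Together with (3), this gives

$$\ln\frac{\pi_{j+1}(a|s)}{\pi_j(a|s)}+\delta\ \ge\ \lambda r(s,a)+P_{s,a}\ln Z_j-\ln Z_j(s).$$

Sum this inequality along a trajectory of an optimal policy $\pi^\star$ and take expectations. Since $Z_j=1$ on $\mathcal S_H$, the right side telescopes to $\lambda(V^\star(s_0)-J(\pi_j))$. The law of the trajectory does not depend on $j$, so the left side telescopes when we sum over $j<k$:

$$\lambda\sum_{j<k}\big(V^\star(s_0)-J(\pi_j)\big)\le\mathbb E^{\pi^\star}\sum_{t<H}\ln\frac{\pi_k(a_t|s_t)}{\pi_0(a_t|s_t)}+kH\delta\le H\ln A+kH\delta.$$

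This proves (i). The other two claims use the following lemmas, proved in Appendix A.

**Lemma 1** *If $\|f\|_{\nu,\psi_1}\le C\le1/\lambda$, then $\ln\mathbb E_\nu e^{\lambda f}\le\lambda\mathbb E_\nu f+\lambda^2C^2$.*

**Lemma 2** *Let $W$ be a function on states with $W\ge0$ on $\mathcal S_H$. Suppose that $W(s)\ge r(s,a)+P_{s,a}W$ and $\|W\|_{P_{s,a},\psi_1}\le C\le1/\lambda$ for all $s,a$. Then $J(\pi)\le W(s_0)+\lambda C^2H$ for every $\pi$.*

Claim (ii) is Lemma 2 with $W=V^\star$. For (iii), write $\pi=\pi_{j+1}$. By (3),

$$\sum_a\pi(a|s)\ln\frac{Z_j(s,a)}{Z_j(s)}\ge \mathrm{KL}\big(\pi(\cdot|s)\,\|\,\pi_j(\cdot|s)\big)-\delta\ge-\delta.$$

Suppose that $\ln Z_j\le\lambda V^\pi+\xi$ on $\mathcal S_{t+1}$ for a constant $\xi$. For $s\in\mathcal S_t$, Lemma 1 gives

$$\ln Z_j(s,a)\le\lambda\big(r(s,a)+P_{s,a}V^\pi\big)+\xi+\lambda^2C^2.$$

Averaging over $a\sim\pi(\cdot|s)$ yields $\ln Z_j(s)\le\lambda V^\pi(s)+\xi+\lambda^2C^2+\delta$. Backward induction from $\xi=0$ concludes the proof. $\square$

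Given $0<\varepsilon\le C$, we use the parameters

$$\lambda=\frac{\varepsilon}{4C^2},\qquad k=\Big\lceil\frac{16C^2\ln A}{\varepsilon^2}\Big\rceil,\qquad\delta=\frac{\lambda\varepsilon}8. \tag{4}$$

Suppose that we estimate each $J(\pi_j)$, $j<k$, within $\varepsilon/8$. Let $\widehat J$ be the largest estimate and $\widehat\pi$ the corresponding policy. The error in (i) is at most $\frac38\varepsilon H$, so

$$\widehat J\ge V^\star(s_0)-\tfrac12\varepsilon H,\qquad J(\widehat\pi)\ge V^\star(s_0)-\tfrac58\varepsilon H. \tag{5}$$

If $C^\star_{\psi_1}\le C$, then (ii) also gives $\widehat J\le V^\star(s_0)+\frac38\varepsilon H$.

## 3 Computational hardness measured by the distribution-norm

We first consider MDPs whose state space is too large to be listed.

**Definition 2 (Succinct MDP)** *A succinct MDP is given by a horizon $H$ in unary and by Boolean circuits. A hidden seed $\omega$ is drawn uniformly from $\{0,1\}^\ell$. The state at time $t$ is the history $s_t=(a_0,o_1,\dots,a_{t-1},o_t)$. The circuits compute the observation $o_{t+1}$, a bit string, from $(\omega,s_t,a_t)$, and the reward $r(s_t,a_t)\in[0,1]$ from $(s_t,a_t)$.*

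Let $\Omega(s)$ be the set of seeds consistent with a history $s$. We keep only the histories for which it is nonempty. Under any policy, the seed is uniform on $\Omega(s)$ given $s$, which determines $P_{s,a}$. A fully observed MDP whose transitions are sampled by a circuit is a special case, and its norms $C^\star_{\mathsf N}$ are the usual ones over reachable states. The definition also covers partially observed models whose rewards are functions of the observed history.

We write $\Sigma_i$ for the $i$-th level of the polynomial hierarchy.

**Theorem 2 (Main result)** *Fix $A\ge2$, $C>0$, $0<\varepsilon\le1/5$ and a norm $\mathsf N$. Consider the problem of approximating $V^\star(s_0)$ within $\varepsilon H$, given a succinct MDP with $A$ actions and $C^\star_{\mathsf N}\le C$.*

*(a) If $\mathsf N$ is $\psi_\alpha$ with $\alpha\ge1$, or $L_\infty$, the problem is solved in deterministic polynomial time with a $\Sigma_{2k}$ oracle, where*
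$$k=O\big((1+C^2/\varepsilon^2)\ln A\big).$$
*It can be solved in polynomial time without an oracle if and only if* P = NP.

*(b) If $\mathsf N$ is $L_p$ with $p<\infty$, or $\psi_\alpha$ with $\alpha<1$, the problem is* PSPACE*-hard, however small $C$ is.*

The regret bound of Maillard et al. (2014) involves the $L_2$ norm together with the smallest transition probability $p_0$. By (2), part (a) applies when both are fixed. By part (b), the assumption on $p_0$ cannot simply be removed from that conclusion, unless PH = PSPACE.

**Important note** A bounded norm does not make the effective horizon short, since one action may still change the value by order $H$. Nor does it make the noise negligible. If the agent earns 1 for each correct guess of the next fair coin, then $C^\star_{L_\infty}\le1/2$ and the optimal value is about $H/2$. A planner that samples the noise first and then solves the resulting deterministic problem reports about $H$. Theorem 2(a) reaches accuracies $\varepsilon$ that are arbitrarily small compared with $C$.

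### 3.1 Algorithms for MDPs with exponential tails

**Succinct MDPs** A round of reward-weighted regression only involves sums of nonnegative terms, and (3) only asks for a relative accuracy. Each round can therefore be done by approximate counting. The next lemma is proved in Appendix B.

**Lemma 3** *Fix $k$ and $A$. Given a succinct MDP and rationals $\lambda,\delta>0$, there are policies $\pi_0,\dots,\pi_k$ as in Theorem 1 for which the following can be done deterministically with a $\Sigma_{2k}$ oracle:*

- *compute $\pi_j(a|s)$, for $j\le k$;*
- *approximate $Z_j(s)$ and $Z_j(s,a)$ within a factor $e^{\pm\eta}$, for $j<k$ and any given $\eta>0$.*

*The time is polynomial in the input length, $\lambda$, $1/\delta$ and $1/\eta$.*

**Proof of Theorem 2(a)** By (1), and after increasing $C$, we may assume that $C^\star_{\psi_1}\le C$ and $C\ge\varepsilon$. We may also take $C$ and $\varepsilon$ rational. Apply Lemma 3 with the parameters (4) and output $\widehat J$. By (5) and the line after it, the error is at most $\varepsilon H$.

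If P = NP, the hierarchy collapses to P and the oracle is not needed. Conversely, given a Boolean formula on $n$ variables, let the agent choose an assignment in $n$ steps. It then earns 1 for $n$ further steps if the formula is satisfied. This MDP is deterministic, so all its norms vanish. Its value is $H/2$ or $0$ according to satisfiability. $\square$

Theorem 1(iii) gives a near-optimal policy when the computed policy itself has a bounded norm. The following condition can instead be checked in advance. It places no restriction on how the return depends on the actions.

**Proposition 1** *Fix $A\ge2$, $C\ge1$ and $0<\varepsilon\le1$. Consider succinct MDPs whose observations are independent fair bits, unaffected by the actions. Suppose that for every sequence of actions and observations, flipping one observation changes the total reward by at most $C$. Then $C^\star_{\psi_1}\le C$. Moreover, a randomized polynomial-time agent with a $\Sigma_{2k}$ oracle, with $k$ as in (4), has expected return at least $V^\star(s_0)-\varepsilon H$.*

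An example is stochastic MAX-SAT, where the agent and a coin alternately set the variables, when each variable occurs in a bounded number of clauses. Without a bound on occurrences, this problem is PSPACE-hard to approximate within some constant factor (Condon et al., 1997).

**Interactive proofs** A prover facing a verifier is an agent in a succinct MDP. A very small soundness error then plays the role of Theorem 1(ii).

**Corollary 1** *Fix an integer $c\ge1$. Suppose that a language has an interactive proof in which the prover sends $b=b(n)\ge6c$ bits in total, in messages of predetermined lengths. Suppose that the completeness is at least $2/3$ and the soundness error at most $2^{-b/c}$. The coins may be private and the number of rounds may be any polynomial. Then the language is in $\mathrm P^{\Sigma_{48c}}$.*

Thus no PSPACE-complete language has such a proof unless PH = PSPACE. By Toda's theorem (1991), no PP-complete language has one unless PH collapses. On the other hand, Fact 1 below gives soundness error $2^{-b^{1-\eta}}$ for all of PSPACE and every fixed $\eta>0$. The bounds of Goldreich and Håstad (1998) and Goldreich et al. (2002) are informative when $b$ is small, whereas here $b$ may be any polynomial.

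**Tabular MDPs** We now turn to the two infinite-horizon settings of Maillard et al. (2014). The MDP has $S$ states, $m$ nonzero transition probabilities and rewards in $[0,1]$. All its numerical data, including any discount factor, are ratios of $B$-bit integers.

- In the *undiscounted* case, we assume that the equation $\rho^\star+h(s)=\max_a[r(s,a)+P_{s,a}h]$ has a solution $h$, as it does in every weakly communicating MDP. Then $\rho^\star$ is the optimal gain.
- In the *discounted* case, we set $h=V^\star$ and $\rho^\star=(1-\gamma)V^\star(s_0)$ for a given state $s_0$.

**Theorem 3** *Let $C$ and $1/\varepsilon$ be given positive integers, and assume that $\|h\|_{P_{s,a},\psi_1}\le C$ for all $s,a$.*

*(a) In both cases, $\rho^\star$ can be computed within $\varepsilon$ in expected time*
$$m^{1+o(1)}\,(C/\varepsilon)^2\,\mathrm{poly}\big(B,\log(2C/\varepsilon)\big).$$

*(b) In the undiscounted case, $\rho^\star$ can be computed within $\varepsilon$ by a deterministic parallel algorithm of depth $(C/\varepsilon)^2\,\mathrm{polylog}(mBC/\varepsilon)$ and work polynomial in $m,B,C,1/\varepsilon$.*

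The proof is in Appendix C. For an example, take any connected undirected maze with arbitrary rewards. Each move reaches the intended neighbor with probability at least $2/3$, and otherwise slips to another neighbor. Two successors of a state-action pair are at distance at most 2, so either can be reached from the other in at most 6 steps on average. Their optimal biases then differ by at most 6 (Bartlett and Tewari, 2009, Theorem 4). By (1), Theorem 3 applies to the gain with $C=9$, whatever the size and shape of the maze.

### 3.2 Hard MDPs with a small norm

The lower bounds use the standard interactive proof for PSPACE, over a field that we are free to make very large.

**Fact 1 (Lund et al., 1992; Shamir, 1992; Shen, 1992)** *For every language in* PSPACE *there is a polynomial $d$ with the following property. For each input $x$ and integer $q\ge1$, there is a protocol with $d=d(|x|)$ rounds. In each round the prover sends $dq$ bits and the verifier replies with $q$ fresh public random bits. Acceptance is decided in time polynomial in $|x|$ and $q$. Transcripts made of whole rounds can be classified in polynomial space as live or doomed, so that:*

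1. *The empty transcript is live if and only if $x$ is in the language. A complete transcript is live if and only if it is accepted.*
2. *At a live incomplete transcript, some message keeps it live for every reply.*
3. *After any message at a live transcript that lacks this property, and after any message at a doomed transcript, the next transcript is live with probability at most $d2^{-q}$.*

This is Shen's protocol over $\mathbb F_{2^q}$, a field that can be constructed in deterministic polynomial time (Shoup, 1990). A transcript is live when all checks have passed and the current claim is true. From a doomed transcript, the acceptance probability is at most $\beta=d^22^{-q}$.

**Proof of Theorem 2(b)** By the comparison of norms, it suffices to obtain $C^\star_{\psi_\alpha}\le c$ for any fixed $\alpha<1$ and $c>0$. Two actions suffice, since further actions can be duplicates.

Apply Fact 1 to a PSPACE-complete language. During $L=d^2q$ steps with no reward, the agent sends the prover's bits one at a time and observes the replies. During $L$ more steps, it earns 1 per step if the verifier accepted. Thus $H=2L$. The optimal value is $L$ at live transcripts and at most $\beta L$ at doomed ones. An approximation within $H/5$ decides the language as soon as $\beta<1/5$.

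A transition is random only when it completes a message. Let $X=V^\star(s')-P_{s,a}V^\star$ with $s'\sim P_{s,a}$. If all successors are live, then $X=0$. Otherwise $s'$ is live with probability at most $\beta$, so $P_{s,a}V^\star\le2\beta L$. Hence $|X|\le2\beta L$ when $s'$ is doomed, and $|X|\le L$ always.

Choose $q\ge d$, polynomial in $|x|$, such that $q^{1-\alpha}\ge2(d^2/c)^\alpha$. This is where we need $\alpha<1$. Then $(L/c)^\alpha\le q/2$ and $\beta L\le q^52^{-q}$, so

$$\mathbb E\exp\big((|X|/c)^\alpha\big)\le\exp\big((2q^52^{-q}/c)^\alpha\big)+q^2\big(\sqrt e/2\big)^q.$$

The right side tends to 1 as $q$ grows. Taking $q$ above a suitable constant makes it at most 2, and also gives $\beta<1/5$. $\square$

Two further restrictions in Theorem 2(a) are needed, even for the strongest norm. The proof is in Appendix D.

**Theorem 4** *Consider succinct MDPs with two actions.*

*(a) For every fixed $\eta>0$, approximating $V^\star(s_0)$ within $H/5$ is* PSPACE*-hard under the assumption $C^\star_{L_\infty}\le H^\eta$.*

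*(b) Fix $c>0$ and an oracle $\mathcal O$. Suppose that a randomized polynomial-time agent, given $\mathcal O$ and the description of the MDP, has expected return at least 1 whenever $C^\star_{L_\infty}\le c$ and $V^\star(s_0)\ge H/2\ge2$. Then $\mathrm{PSPACE}\subseteq\mathrm{BPP}^{\mathcal O}$.*

Part (b) shows that the norm of the *optimal* value function controls the difficulty of knowing how much can be earned, but not that of earning it. Unless PH = PSPACE, an additional assumption such as those of Theorem 1(iii) or Proposition 1 is required for policies.

## 4 Discussion and conclusion

The threshold at $\psi_1$ has a simple explanation. Over $H$ steps, the agent makes choices worth $H\ln A$ nats. Under exponential tails, gaining $\varepsilon H$ by luck has a probability exponentially small in $H$, so it also costs a number of nats linear in $H$. The number of rounds in (4) is, up to a constant, the ratio of these two quantities. Under the weaker norms the ratio may grow as a power of $H$, which leaves enough room for a general interactive proof.

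Theorem 2(a) is a classification and not a practical planner, since even deterministic planning is NP-hard. We do not know whether the level $O(C^2\ln A/\varepsilon^2)$ is optimal, or whether one fixed level suffices for all constant accuracies. Theorem 3 returns values only. It remains open whether near-optimal policies for those tabular MDPs can be found in almost-linear time, and whether the $L_2$ norm alone suffices there.

# Supplementary material

## A Proofs regarding the exponential norm

### A.1 Proof of Lemma 1

Since $\bar f$ has mean zero and $\lambda C\le1$,

$$\mathbb E_\nu e^{\lambda\bar f}\le1+\lambda^2C^2\sum_{i\ge2}\frac{\mathbb E_\nu|\bar f/C|^i}{i!}\le1+\lambda^2C^2\big(\mathbb E_\nu e^{|\bar f|/C}-1\big)\le e^{\lambda^2C^2}.\qquad\square$$

### A.2 Proof of Lemma 2

We show by backward induction that $\ln Z^\pi\le\lambda W+(H-t)\lambda^2C^2$ on $\mathcal S_t$. This holds for $t=H$ because $W\ge0$ there. For $s\in\mathcal S_t$, the induction hypothesis and Lemma 1 give

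$$\ln Z^\pi(s,a)\le\lambda\big(r(s,a)+P_{s,a}W\big)+(H-t)\lambda^2C^2\le\lambda W(s)+(H-t)\lambda^2C^2.$$

Finally, $Z^\pi(s)$ is an average of the $Z^\pi(s,a)$. $\square$

## B Succinct MDPs

We use the approximate counting theorem of Stockmeyer (1985), which holds relative to any oracle.

**Fact 2** *Let $g(x,y)$ be a nonnegative integer, written in binary and computable in polynomial time with a $\Sigma_i$ oracle. Let $y$ range over the strings of a length polynomial in $|x|$. Then a deterministic algorithm with a $\Sigma_{i+2}$ oracle approximates $\sum_yg(x,y)$ within a factor $e^{\pm\eta}$, in time polynomial in $|x|$ and $1/\eta$.*

### B.1 Proof of Lemma 3

We construct the policies by induction, so that $\pi_j(a|s)$ is a positive rational computable in polynomial time with a $\Sigma_{2j}$ oracle. This holds for $\pi_0$. For $s\in\mathcal S_t$, let

$$N_j(s,a)=|\Omega(s)|\,Z_j(s,a)=\sum_{\omega\in\Omega(s)}\ \sum_{a_{t+1},\dots,a_{H-1}}\ e^{\lambda\sum_{u=t}^{H-1}r(s_u,a_u)}\prod_{u=t+1}^{H-1}\pi_j(a_u|s_u).$$

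Here $(s_t,a_t)=(s,a)$, and the later states are determined by $\omega$ and the actions.

Membership in $\Omega(s)$ is checked by running the circuits. Every term lies between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$. After scaling by a common power of two, it can therefore be rounded to an integer with any inverse-polynomial relative error, in polynomial time with a $\Sigma_{2j}$ oracle. By Fact 2, a $\Sigma_{2j+2}$ oracle lets us approximate $N_j(s,a)$ and $|\Omega(s)|$. This gives the required approximations of $Z_j(s,a)$ and of $Z_j(s)=\sum_a\pi_j(a|s)Z_j(s,a)$.

Let $\widehat N_j(s,a)$ be the approximation of $N_j(s,a)$ within a factor $e^{\pm\delta/2}$. It is a deterministic function of $(s,a)$, so

$$\pi_{j+1}(a|s)=\frac{\pi_j(a|s)\widehat N_j(s,a)}{\sum_{a'}\pi_j(a'|s)\widehat N_j(s,a')}$$

is a well-defined policy. The factor $|\Omega(s)|$ cancels. The numerator and the denominator each carry an error of at most $e^{\pm\delta/2}$, so (3) holds. Since $k$ is fixed, all running times remain polynomial. $\square$

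### B.2 Proof of Proposition 1

The two successors of a pair $(s,a)$ differ in one observation. A strategy from one of them can be played from the other by pretending that this bit was flipped, and the return changes by at most $C$. Thus $C^\star_{L_\infty}\le C/2$, and (1) gives $C^\star_{\psi_1}\le C$.

Let $\pi=\widehat\pi$ be the policy of (5), let $\mathbb P^\pi$ be its law on trajectories, and let $R$ be the total reward. Define the distribution $\mu$ by $d\mu/d\mathbb P^\pi=e^{\lambda(R-J(\pi))}$. Its conditional laws are

$$\mu(a|s)=\frac{\pi(a|s)Z^\pi(s,a)}{Z^\pi(s)},\qquad \mu(o|s,a)\propto Z^\pi(s'),$$

where $s'$ is the history $s$ extended by $(a,o)$.

We use the coupling of Marton (1986) as a controller. The agent keeps a *virtual* history $s_t$ and draws $a_t\sim\mu(\cdot|s_t)$. Let $1/2+\tau_t$ be the probability of the likelier bit under $\mu(\cdot|s_t,a_t)$. If the real observation is that bit, the agent appends it to the virtual history. Otherwise it first flips the observation with probability $2\tau_t$.

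The virtual trajectory then has law $\mu$ and the same actions as the real one. The two observations at step $t$ differ with probability $\mathbb E_\mu\tau_t$. So the real expected return is at least $\mathbb E_\mu R-C\sum_t\mathbb E_\mu\tau_t$. By the chain rule and Pinsker's inequality,

$$\mathbb E_\mu R=J(\pi)+\frac1\lambda\mathrm{KL}(\mu\|\mathbb P^\pi)\ge J(\pi)+\frac2\lambda\sum_t\mathbb E_\mu\tau_t^2.$$

For every $\tau$, we have $C\tau-2\tau^2/\lambda\le\lambda C^2/8=\varepsilon/32$. By (5), the real expected return is thus at least $V^\star(s_0)-\frac{21}{32}\varepsilon H$.

The agent makes $2H$ random choices. By Lemma 3, each can be simulated within total variation $\varepsilon/(8H)$. As returns lie in $[0,H]$, this costs at most another $\varepsilon H/4$. $\square$

### B.3 Proof of Corollary 1

Take the verifier's coins as the seed. In a first step, the agent observes the opening message. In the next $b$ steps, it sends the prover's bits and observes the replies, followed by the verdict. A last step pays 1 if the verifier accepted. Then $A=2$, $H=b+2\le2b$, and $V^\star(s_0)$ is the largest acceptance probability.

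Let $\lambda=b/(2c)\ge3$, $k=24c$ and $\delta=1/(100c)$. For an input in the language, Theorem 1(i) gives

$$\max_{j<k}J(\pi_j)\ge\frac23-4c\Big(\frac{\ln2}{24c}+\frac1{100c}\Big)>\frac12.$$

For any other input, every policy satisfies $Z^\pi(s_0)\le1+e^\lambda2^{-b/c}\le2$, so $J(\pi)\le(\ln2)/3<1/4$. Lemma 3 distinguishes the two cases. $\square$

## C Tabular MDPs

A successor $s'$ of probability $p$ contributes $p\exp(|h(s')-P_{s,a}h|/C)$ to a sum that is at most 2. Hence

$$|h(s')-P_{s,a}h|\le C\ln(2/p). \tag{6}$$

### C.1 Proof of Theorem 3(a)

We keep (6) as a hard constraint, and enforce the averaging over successors by multiplicative weights, in the manner of Plotkin et al. (1995). Each step is then a network flow problem. The idea is related to the information relaxations of Brown et al. (2010). We use two results on graphs with $O(m)$ arcs and integer data bounded by $U$ in absolute value.

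- A minimum-cost flow can be computed in time $m^{1+o(1)}\log^2U$ (van den Brand et al., 2023, Theorem 1.1).
- Shortest-path distances from a source, or a negative cycle, can be computed in expected time $m\,\mathrm{polylog}(mU)$ (Bernstein et al., 2022).

**Lengths** Give each transition $e=(s,a,s')$ of probability $p$ the length $\ell_e=C(2+\lceil\log_2(1/p)\rceil)$. Note that $\ell_e\ge C\ln(2/p)+1$.

In the discounted case, keep these lengths and multiply all probabilities by $\gamma$. Add to each pair a separate transition to $s_0$, of probability $1-\gamma$ and length $\lceil1/(1-\gamma)\rceil$. The pair $(\rho^\star,h)$ solves the undiscounted optimality equation of this new MDP. Since $0\le h\le1/(1-\gamma)$, the mean $P_{s,a}h$ has moved by at most 1.

From now on, $P$ and the probabilities $p_e$ refer to the undiscounted MDP. In both cases $|h(s')-P_{s,a}h|\le\ell_e$ for every transition. The entropy of a distribution on $S$ states is at most $\log_2S$, so the transitions of each pair satisfy

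$$\sum_ep_e\ell_e\le\Gamma:=C(5+\log_2S).$$

**A test for a guess $\rho$** Let $\eta=\varepsilon/4$, and let $\lceil\cdot\rceil_\eta$ round up to a multiple of $\eta$. Let $K_\rho$ be the set of vectors $x$, indexed by states and by pairs, such that

$$x(s,a)-x(s)\le\lceil\rho-r(s,a)\rceil_\eta,\qquad|x(s')-x(s,a)|\le\ell_e$$

for all pairs and all transitions $e=(s,a,s')$. Let $F_{s,a}(x)=P_{s,a}x-x(s,a)$. We need three properties.

1. On $K_\rho$, we have $|F_{s,a}|\le\Gamma$.
2. If $\rho\ge\rho^\star$, the vector $x(s)=h(s)$, $x(s,a)=P_{s,a}h$ lies in $K_\rho$ and has $F(x)=0$.
3. If $x\in K_\rho$ and $F(x)\le2\eta$, then $r(s,a)+P_{s,a}x-x(s)\le\rho+3\eta$ for all pairs. Summing along trajectories gives $\rho^\star\le\rho+3\eta$.

If $K_\rho$ is empty, the test answers "$\rho<\rho^\star$". Otherwise it runs the exponential weights algorithm over the pairs for $I=\lceil2\Gamma^2\ln m/\eta^2\rceil$ rounds. In round $i$, with weights $w_i$, it finds $x_i\in K_\rho$ that minimizes $\langle w_i,F(x)\rangle$ up to $\eta$, and uses $F(x_i)$ as the vector of gains.

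If $\langle w_i,F(x_i)\rangle>\eta$ in some round, the minimum is positive. The test then answers "$\rho<\rho^\star$", correctly by property 2. Otherwise, by property 1, the regret is at most $\Gamma\sqrt{2I\ln m}\le\eta I$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). The average $\bar x$ of the $x_i$ thus satisfies $F(\bar x)\le2\eta$. The test answers "$\rho^\star\le\rho+3\eta$", correctly by property 3.

Equivalently, one may run all $I$ rounds and check whether $F(\bar x)\le2\eta$, so the weights are only needed approximately. Bisection on $[0,1]$ down to width $\eta$ locates $\rho^\star$ within $4\eta=\varepsilon$.

**Cost of a round** The objective is $\sum_ew_i(s,a)p_e\,(x(s')-x(s,a))$. Let $u=\eta/(2m'\max_e\ell_e)$, where $m'\le2m$ is the number of transitions. Replace each coefficient $w_i(s,a)p_e$ by a multiple of $u$ at distance at most $u$. This changes the objective by at most $\eta/2$ on $K_\rho$, so an exact minimizer of the rounded objective suffices.

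Every constraint has the form $x(v')-x(v)\le c_{vv'}$. Regard it as an arc from $v$ to $v'$ of cost $c_{vv'}$. The set $K_\rho$ is empty exactly when this graph has a negative cycle. Otherwise the objective is bounded on $K_\rho$, and the dual linear program is an uncapacitated minimum-cost flow problem. Its supplies are the coefficients of the objective.

After scaling by $1/\eta$ and $1/u$, costs and supplies are integers of $O(B+\log(mC/\varepsilon))$ bits. Since there is no negative cycle, capacities equal to the total supply do not change the optimal cost. Compute an optimal flow, and then the distances from an added source in its uncapacitated residual graph. These distances satisfy all the constraints, with equality on arcs that carry flow. They therefore form an optimal $x$.

There are $O(I\log(2/\varepsilon))$ rounds in total, which gives the stated time. $\square$

### C.2 Proof of Theorem 3(b)

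**Bounding the span** Let $D=C(B+1)$. By (6), all successors of a pair have values within $D$ of $P_{s,a}h$. Also $P_{s,a}h\le h(s)+1$ for every action, and $P_{s,a}h\ge h(s)-1$ for a maximizing action.

Suppose that two consecutive values of $h$ differ by more than $1+2D$. The successors of each pair lie on one side of this gap. No transition crosses it upward, and no maximizing action crosses it downward. Lower all values above the gap until its width is $1+2D$. The pairs that cross it still satisfy $r(s,a)+P_{s,a}h\le h(s)\le\rho^\star+h(s)$. For the other pairs, $P_{s,a}h-h(s)$ is unchanged. So the optimality equation and all the norms are preserved.

We may thus assume, in the analysis, that $\mathrm{span}(h)\le\Delta:=S(1+2D)$.

**Reduction to a finite horizon** Unroll the MDP for $H=4\Delta/\varepsilon$ steps from any state. Playing maximizing actions earns at least $H\rho^\star-\Delta$. By (5), we get $\widehat J\ge H\rho^\star-\frac34\varepsilon H$.

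Lemma 2 applies to $W(t,s)=(H-t)\rho^\star+h(s)-\min h$. It gives

$$\widehat J\le H\rho^\star+\Delta+\tfrac14\varepsilon H+\tfrac18\varepsilon\le H\rho^\star+\tfrac58\varepsilon H.$$

Thus $\widehat J/H$ is within $\varepsilon$ of $\rho^\star$.

**Depth of a round** We have $Z_j(t,\cdot)=M_t\cdots M_{H-1}\mathbf 1$, where

$$M_t(s,s')=\sum_a\pi_j(a|t,s)\,e^{\lambda r(s,a)}P_{s,a}(s').$$

Compute all these products in parallel by balanced trees of matrix multiplications, in floating-point arithmetic with relative rounding error $u$. No subtraction occurs, so the results are within a factor $e^{\pm O(uH(S+A))}$ of the exact values. An inverse-polynomial $u$ suffices. Mantissas and exponents then have logarithmic length.

Store each policy as a table of positive weights, whose exact normalization is $\pi_j$. Multiplying these weights by the computed $Z_j(t,s,a)$ gives (3). Each round has polylogarithmic depth and polynomial work, and there are $k=O(C^2\ln m/\varepsilon^2)$ rounds. $\square$

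## D Proof of Theorem 4

**Part (a)** Take the MDP of horizon $2L$ from the proof of Theorem 2(b), with $\beta<1/5$. Play $N=L^{\lceil1/\eta\rceil}$ independent copies in succession, so that $H=2LN$. The optimal value is either $H/2$ or at most $\beta H/2$. Two successors of a pair differ only in their prospects in the current copy. Hence $C^\star_{L_\infty}\le L\le H^\eta$.

**Part (b)** We arrange that an accepted proof is necessary for any reward, but that a proof accepted by luck is worth almost exactly as much as a rejected one.

Let $\mathcal L$ be PSPACE-complete and let $x$ be an input of length $n$. We may assume that $n$ is large, and we use Fact 1 with $q=n$ throughout. In an *attempt*, the agent announces a bit $b$ and plays the protocol for the statement "$b=\mathbb I\{x\in\mathcal L\}$". Let $L$ be the number of steps of an attempt and $\beta$ its soundness error.

Call a partial attempt *honest* if $b$ is correct and every later bit sent so far follows the lexicographically first message that keeps the transcript live for every reply. Honest complete attempts are accepted. Whether an attempt is honest so far is determined before the verifier's next reply. Honesty is decidable in polynomial space, so Fact 1 also gives a protocol for the statement "this complete attempt is honest". Let $L'$ be its number of steps and $\beta'$ its soundness error.

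Fix a power of two $K\ge\max\{1,1/c\}$. Let $N=KL(L'+1)$ and $H=NL+N$. The MDP proceeds as follows.

1. The agent makes up to $N$ attempts, with no reward, and stops at the first accepted one. If none is accepted, it earns nothing until the horizon.
2. If attempt $i$ is accepted, it is audited. The agent plays $KL$ independent runs of the protocol for its honesty. Each run is followed by one step that pays $1/K$ if the run was accepted. The audit lasts $N$ steps.
3. The agent earns 1 in each of the remaining $(N-i)L$ steps.

All lengths are polynomial in $n$, while $\beta$ and $\beta'$ are exponentially small. For large $n$, we thus have $L\beta'\le1/K$ and $3HN\beta\le1/4$.

*The norm is small.* The audit is worth $L$ after an honest attempt, and at most $L\beta'\le1/K$ after a dishonest one. We show by backward induction that the optimal value at the start of attempt $i$ is $v_i=(N-i+1)L$, where $v_{N+1}=0$. At the end of attempt $i$, the optimal value is:

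- $L+v_{i+1}=v_i$ if the attempt was honest;
- $v_{i+1}$ if it was dishonest and rejected;
- in $[v_{i+1},v_{i+1}+1/K]$ if it was dishonest and accepted.

During the attempt, the value is therefore $v_i$ as long as the agent has been honest, and lies in $[v_{i+1},v_{i+1}+1/K]$ otherwise. This proves the claim. The successors of a pair are either all honest or all dishonest, so their values differ by at most $1/K$.

During the audit, successors differ only in their prospects in the current run, which is worth at most $1/K$. The remaining steps are deterministic. Hence $C^\star_{L_\infty}\le1/K\le c$, and $V^\star(s_0)=NL\ge H/2\ge2$.

*Earning a reward is hard.* The return is at most $H$, and it is zero unless some attempt is accepted. An agent with expected return at least 1 therefore obtains an accepted attempt with probability at least $1/H$. Simulate $3H$ independent episodes, and output the bit announced in the first accepted attempt.

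No attempt is accepted with probability at most $e^{-3}$. Some attempt with a wrong bit is accepted with probability at most $3HN\beta\le1/4$. The total error is below $1/3$, so $\mathcal L\in\mathrm{BPP}^{\mathcal O}$. $\square$
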